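# A Short Convergence Proof for an Adaptive Optimization Algorithm, with an Application to Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Klessig and Polak studied descent methods which refine an approximate cost whenever a trial step fails to lower it enough. Their main theorem assumes that, on a set $M$ containing the iterates, the approximations converge to a continuous cost with summable uniform errors, and descent is locally uniform near undesirable points. It shows that jamming points, and accumulation points in $M$, are desirable. We derive it from one telescoping inequality. We then obtain their results for a gradient method and for optimal control, after adding two conditions which they do not state: short trial steps remain where the approximations are valid, and the integration function is bounded on bounded sets.

## 1. Introduction.

A numerical method for optimal control cannot evaluate its cost exactly. Take, for instance, the problem of minimizing $\phi(u)=g(x(T,u))$, where

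$$\frac{d}{dt}x(t,u)=f(x(t,u),u(t),t),\quad t\in[0,T],\qquad x(0,u)=x_0. \tag{1.1}$$

What can be computed is an approximation $\phi_j$, obtained on a mesh of $2^j$ cells. Klessig and Polak [5] (see also [6]) let the descent process choose $j$. A trial step is accepted if it lowers $\phi_j$ by at least a threshold $\varepsilon_j$, and otherwise the mesh is refined. Their main result, theorem (2.37) of [5], establishes convergence for an abstract model of this rule. All our references to their statements are to the memorandum [5].

The difficulty is that the function being decreased keeps changing. The proof in [5] uses three lemmas: one shows that the thresholds tend to zero, one treats jamming, and one bounds the error accumulated between successive terms of a subsequence. A further estimate along that subsequence then yields a contradiction. In the later work of Polak [8] and of Pironneau and Polak [7], the threshold is chosen so as eventually to dominate the error, and the exact cost then decreases. That argument does not prove the theorem of [5], in which thresholds and errors are unrelated; see remark (2.10).

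Our proof counts rejected trials as iterations, and adds to the approximate cost all the errors *and all the thresholds* still to come. At every trial, this quantity falls by at least the larger of the threshold and the decrease offered by the trial point. This one inequality replaces the three lemmas and the subsequence estimate. Jamming needs no separate treatment.

The ingredients have precedents. Charging twice the error bound for a change of precision is inequality (2.35) of [5]. Absorbing summable errors into a tail sum is classical; see Robbins and Siegmund [9]. Bian and Chen [2] add a multiple of a smoothing parameter to a smoothed cost. Potentials which fall at both successful and unsuccessful iterations are used for trust region methods by Chen, Menickelly and Scheinberg [3], and for direct search in, for example, [4]. What we contribute is the potential (2.6) and the resulting proof, which we have not found elsewhere.

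Our statements differ from the printed ones in three respects.

- Theorem (2.37) of [5] is worded for all accumulation points, but its proof uses that the point lies in the set $M$ on which the hypotheses hold. We include this proviso, as [5] does in its two applications. Without it the statement is false; see remark (2.9).
- The theorem on the gradient method needs a condition on the trial points, without which it too is false; see remark (3.6). In the control problem we prove that this condition holds.
- In the control problem we require the integration function to be bounded on bounded sets, as it is for every explicit Runge-Kutta formula.

Section 2 contains the whole proof of the main theorem. Section 3 treats the gradient method, and Section 4 optimal control. No result of [5] is used.

## 2. The Abstract Model.

Let $\mathcal Z$ be a normed linear space, let $\Delta\subset\mathcal Z$ be the set of desirable points, and let $M\subset\mathcal Z$. We are given subsets $D_0\subset D_1\subset\cdots$ of $\mathcal Z$, functions $c_j:D_j\to\mathbb R$, and maps $A_j$ which assign to each point of $D_j$ a nonempty subset of $D_j$.

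**2.1 Assumptions:** (i) For each $z\in M\setminus\Delta$ there are $\rho>0$, $\delta>0$ and $N$ such that

$$c_j(z')-c_j(z'')\ge\delta$$

whenever $j\ge N$, $z'\in M\cap D_j$, $\|z'-z\|\le\rho$ and $z''\in A_j(z')$.

(ii) There are a continuous function $c:M\to\mathbb R$ and numbers $\beta_s\ge0$, with $\sum_s\beta_s<\infty$, such that

$$|c_j(z)-c(z)|\le\beta_s\qquad\forall z\in M\cap D_j,\quad\forall j\ge s. \tag{2.2}$$

These are assumptions (2.2)(ii) and (iii) of [5]. The further requirements made there, that $\bigcup_jD_j$ be dense, that $M$ meet $\Delta$, and that $c$ be continuous on all of $\mathcal Z$, will not be needed.

**2.3 Algorithm Model:** The data are a level $j_0\ge0$, a point $z_0\in D_{j_0}$, and thresholds $\varepsilon_j>0$ with $\sum_j\varepsilon_j<\infty$.

*Step 0:* Set $k=0$.

*Step 1:* Choose $y_k\in A_{j_k}(z_k)$ and put $d_k=c_{j_k}(z_k)-c_{j_k}(y_k)$.

*Step 2:* If $d_k\ge\varepsilon_{j_k}$, *accept*: $(z_{k+1},j_{k+1})=(y_k,j_k)$. Otherwise *refine*: $(z_{k+1},j_{k+1})=(z_k,j_k+1)$.

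*Step 3:* Increase $k$ by one and return to Step 1. □

**2.4 Comment:** For geometric thresholds this is model (2.9) of [5], except that [5] numbers only the initial point and the accepted points. If there are infinitely many of these, the two sequences have the same accumulation points (limits of subsequences). If there are finitely many, the algorithm is said to *jam* at the last one. Our sequence is then eventually constant, so the jamming point is an accumulation point like any other. □

**2.5 Lemma:** Suppose that (2.1)(ii) holds, and that the sequence $\{z_k\}$ generated by (2.3) lies in $M$ and has an accumulation point $\hat z\in M$. Then $j_k\to\infty$ and $\limsup_k d_k\le0$.

**Proof:** Put

$$V_k=c_{j_k}(z_k)+\sum_{s\ge j_k}(2\beta_s+\varepsilon_s). \tag{2.6}$$

Write $j=j_k$. If trial $k$ is accepted, then $V_k-V_{k+1}=d_k\ge\varepsilon_j$. If it is not, then (2.2) gives

$$V_k-V_{k+1}=c_j(z_k)-c_{j+1}(z_k)+2\beta_j+\varepsilon_j\ge\varepsilon_j>d_k.$$

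In both cases,

$$V_k-V_{k+1}\ge\max\{d_k,\varepsilon_{j_k}\}>0. \tag{2.7}$$

By (2.2), $V_k\ge c(z_k)$, and $c(z_k)\to c(\hat z)$ along a subsequence. The decreasing sequence $\{V_k\}$ therefore converges, so $\max\{d_k,\varepsilon_{j_k}\}\to0$. Since every $\varepsilon_j$ is positive, both assertions follow. □

**2.8 Theorem:** Suppose that assumptions (2.1) hold and that the sequence $\{z_k\}$ generated by (2.3) lies in $M$. Then every accumulation point $\hat z\in M$ of $\{z_k\}$ belongs to $\Delta$. In particular, the algorithm can jam only at a point of $\Delta$, and if $M$ is closed, all accumulation points belong to $\Delta$.

**Proof:** By lemma (2.5), $j_k\to\infty$. If $\hat z\notin\Delta$, then (2.1)(i) gives a $\delta>0$ such that $d_k\ge\delta$ for infinitely many $k$. This contradicts $\limsup_k d_k\le0$. □

**2.9 Remark:** The proviso $\hat z\in M$ cannot be removed. Take

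$$\mathcal Z=D_j=\mathbb R,\quad M=(0,1],\quad\Delta=\{1\},\quad c_j(z)=c(z)=z,\quad A_j(z)=\{z/2\}.$$

All the assumptions of [5] hold, with $\rho=z/2$ and $\delta=z/4$ in (2.1)(i). From $z_0=1$ the algorithm accepts $1/2,1/4,\dots$, and these points converge to $0\notin\Delta$. □

**2.10 Remark:** The exact cost need not be eventually monotone. Let $a_j=0$ for even $j$ and $a_j=2^{-j}$ for odd $j$. Take $\mathcal Z=M=D_j=\mathbb R$, $\Delta=\{0\}$, and

$$c(z)=|z|,\quad c_j(z)=|z-a_j|,\quad A_j(z)=\{a_j\},\quad\varepsilon_j=4^{-j}.$$

Assumptions (2.1) hold with $\beta_s=2^{-s}$. From $z_0=0$, $j_0=0$, the algorithm accepts $1/2,\,0,\,1/8,\,0,\dots$, so $c$ increases infinitely often. □

## 3. The Gradient Method.

Now let the $D_j$ be linear subspaces, and let $M\subset M'\subset\mathcal Z$. Let $\langle\cdot,\cdot\rangle$ be a continuous scalar product on $\mathcal Z$, and write $|y|^2=\langle y,y\rangle$. A cost $\phi:M'\to\mathbb R$ and its gradient $h:M'\to\mathcal Z$ are approximated by $\phi_j:D_j\to\mathbb R$ and $h_j:D_j\to D_j$.

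**3.1 Assumptions:** (i) $\phi$ is continuous on $M'$, and there are summable $\beta_s\ge0$ such that $|\phi_j-\phi|\le\beta_s$ on $M'\cap D_j$ for all $j\ge s$.

(ii) For each $z\in M$, the point $z-\lambda h(z)$ lies in $M'$ for all small $\lambda>0$, and

$$\lim_{\lambda\downarrow0}\frac{\phi(z-\lambda h(z))-\phi(z)}{\lambda}=-|h(z)|^2.$$

(iii) Whenever $v_k\in M\cap D_{j_k}$, $v_k\to z\in M$ and $j_k\to\infty$,

- (a) $h_{j_k}(v_k)\to h(z)$;
- (b) there is a $\bar\lambda>0$ such that, for all large $k$, $v_k-\lambda h_{j_k}(v_k)\in M'$ for all $\lambda\in(0,\bar\lambda]$. □

**3.2 Comment:** Conditions (i) and (ii) are contained in (3.2) and (3.23) of [5], once the direction $+h$ printed in its (3.2)(iii)(a) is read as the search direction $-h$. Condition (iii)(a) follows from two assumptions of [5]: continuity of $h$ gives $h(v_k)\to h(z)$, and its assumption (3.6) gives $h_{j_k}(v_k)-h(v_k)\to0$. Condition (iii)(b) is the added one. It follows from (a) when $M$ lies in the interior of $M'$. □

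The following is algorithm (3.9) of [5], which is based on the step size rule of Armijo [1].

**3.3 Algorithm:** Fix $\sigma\in(0,1)$ and $\lambda_{\min}\in(0,1]$, and put

$$\theta_j(z,\lambda)=\phi_j(z-\lambda h_j(z))-\phi_j(z)+\tfrac{\lambda}{2}|h_j(z)|^2 .$$

Run model (2.3) with $c_j=\phi_j$ and with $A_j(z)$ consisting of the point found as follows.

*Step 1:* Try $\lambda=1$, and then, in order, those of $\sigma,\sigma^2,\dots$ which are at least $\varepsilon_j\lambda_{\min}$.

*Step 2:* Return $z-\lambda h_j(z)$ for the first $\lambda$ with $\theta_j(z,\lambda)\le0$. If there is none, return $z$. □

**3.4 Theorem:** Suppose that assumptions (3.1) hold and that the sequence $\{z_k\}$ generated by (3.3) lies in $M$. Then $h(\hat z)=0$ at every accumulation point $\hat z\in M$, and in particular at a jamming point.

**Proof:** By (3.1)(i), lemma (2.5) applies with $c=\phi$. Thus $j_k\to\infty$ and $\limsup_k d_k\le0$. Suppose that $h(\hat z)\ne0$, and restrict $k$ to a subsequence along which $z_k\to\hat z$.

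By (3.1)(ii) and (iii)(b), we can fix a power $\lambda$ of $\sigma$ so small that $\hat z-\lambda h(\hat z)\in M'$, that $z_k-\lambda h_{j_k}(z_k)\in M'$ for large $k$, and that

$$\phi(\hat z-\lambda h(\hat z))-\phi(\hat z)+\tfrac{\lambda}{2}|h(\hat z)|^2<0. \tag{3.5}$$

By (3.1)(i) and (iii)(a), $\theta_{j_k}(z_k,\lambda)$ converges to the left side of (3.5). Also $\varepsilon_{j_k}\lambda_{\min}\le\lambda$ for large $k$. The search therefore eventually succeeds with a step size of at least $\lambda$, and so

$$d_k\ge\tfrac{\lambda}{2}|h_{j_k}(z_k)|^2\to\tfrac{\lambda}{2}|h(\hat z)|^2>0,$$

a contradiction. □

**3.6 Remark:** Condition (3.1)(iii)(b) cannot be omitted. Take $\mathcal Z=D_j=\mathbb R^2$, $M=M'=\mathbb R\times\{0\}$, and

$$\phi(a,b)=a^2/2,\qquad h(a,b)=(a,0),\qquad h_j(a,b)=(a,2^{-j}).$$

Let $\phi_j=\phi$ on $M'$ and $\phi_j=\phi+1$ elsewhere. All the hypotheses of theorem (3.22) of [5] hold. At $z_0=(1,0)$, every point tried by the search lies outside $M'$, and so has $\phi_j\ge1>\phi_j(z_0)$. The algorithm jams at $z_0$, although $h(z_0)\ne0$. □

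## 4. Application to Optimal Control.

We return to (1.1), with $x(t,u)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Let $\mathcal Z=L_2^m[0,T]$, with its usual scalar product. Fix $w>0$, and let $M$ and $M'$ consist of the regulated controls with $\|u\|_\infty\le w$ and $\|u\|_\infty\le2w$, respectively. Controls which agree almost everywhere are identified.

**4.1 Assumption:** The functions $f$ and $g$ are continuously differentiable, and for each $u\in M'$ equation (1.1) has a unique absolutely continuous solution on $[0,T]$. □

For $u\in M'$, define the adjoint $p$ and the gradient $h$ by

$$\dot p=-f_x^{\mathsf T}p,\qquad p(T,u)=\nabla g(x(T,u)),\qquad h(u)(t)=f_u^{\mathsf T}p(t,u), \tag{4.2}$$

where the partial derivatives $f_x$ and $f_u$ are evaluated at $(x(t,u),u(t),t)$.

**4.3 Definition:** Let $\eta_j=T/2^j$, and let $D_j$ be the space of controls which are constant on each cell $I_{js}=[s\eta_j,(s+1)\eta_j)$, $0\le s<2^j$. For $u\in D_j$, a one step formula with integration function $F$ gives

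$$x_j(0,u)=x_0,\qquad x_j(s+1,u)=x_j(s,u)+\eta_jF\big(x_j(s,u),u(s\eta_j),s\eta_j,\eta_j\big).$$

A backward integration of the state and adjoint equations gives values $x_j'(s,u)$ and $p_j(s,u)$. We set $\phi_j(u)=g(x_j(2^j,u))$ and

$$h_j(u)(t)=f_u\big(x_j'(s+1,u),u(t),s\eta_j\big)^{\mathsf T}p_j(s+1,u),\qquad t\in I_{js}.\quad\square$$

With these choices, (3.3) becomes algorithm (4.38) of [5].

**4.4 Assumption:** $F$ is bounded on bounded sets. There are constants $J$, $K$ and numbers $e_j\to0$ such that, for $j\ge J$, $u\in M'\cap D_j$ and $t\in I_{js}$,

$$\|x(t,u)-x_j(s,u)\|\le K2^{-j}, \tag{4.5}$$

$$\|x(t,u)-x_j'(s+1,u)\|+\|p(t,u)-p_j(s+1,u)\|\le e_j. \tag{4.6}$$

The two estimates are assumption (4.30) of [5], which is made there for every bound on the controls and is used here for the bound $2w$. Boundedness of $F$ serves only to control the levels $j<J$ and the last forward step, which (4.5) does not cover.

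**4.7 Theorem:** Suppose that (4.1) and (4.4) hold, and that the controls $u_k$ generated by (3.3) lie in $M$. If a subsequence converges in $L_2$ to $\hat u\in M$, then $h(\hat u)=0$ almost everywhere. In particular, this holds if the algorithm jams at $\hat u$.

**Proof:** We verify (3.1), using the standard facts proved in the appendix. Theorem (3.4) then applies.

(i) By lemma (A.1)(a), $\phi$ is continuous on $M'$. Let $j\ge J$ and $u\in M'\cap D_j$. By (4.5), $x(\cdot,u)$ oscillates by at most $2K2^{-j}$ on each of the $2^j$ closed cells. Hence $\|x(t,u)\|\le\|x_0\|+2K$ for all $t$.

The arguments of $F$ in the last step thus lie in a fixed bounded set, and (4.5) gives $\|x_j(2^j,u)-x(T,u)\|=O(2^{-j})$, uniformly in $u$. Since $g$ is Lipschitz on bounded sets, there is a constant $K'$ with $|\phi_j-\phi|\le K'2^{-j}$ on $M'\cap D_j$ for all $j\ge J$.

For each $j<J$, both $\phi_j$ and $\phi$ are bounded on $M'\cap D_j$: the former by the assumption on $F$, the latter because $D_j\subset D_J$. After enlarging $K'$, we may therefore take $\beta_s=K'2^{-s}$.

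(ii) For $u\in M$, the function $h(u)$ is regulated. Apply lemma (A.1)(c) with $y=-h(u)$.

(iii) Let $v_k\in M\cap D_{j_k}$, $v_k\to u\in M$ and $j_k\to\infty$. By (4.6) and lemma (A.1)(a), (b), the step functions formed from $x'_{j_k}(s+1,v_k)$ and $p_{j_k}(s+1,v_k)$ converge uniformly to $x(\cdot,u)$ and $p(\cdot,u)$. The $v_k$ are uniformly bounded and converge to $u$ in measure, and the mesh size tends to zero.

Since $f_u$ is continuous, the functions $h_{j_k}(v_k)$ are bounded by a common constant $H>0$ for large $k$, and converge to $h(u)$ in measure. They therefore converge in $L_2$, which is (a). Condition (b) holds with $\bar\lambda=w/H$. □

## Appendix A: Dependence of $x$, $p$ and $\phi$ on the Control.

**A.1 Lemma:** Suppose that (4.1) holds, and let $u\in M'$.

(a) There is a $C>0$ such that $\|x(\cdot,v)-x(\cdot,u)\|_\infty\le C\|v-u\|_2$ for all $v\in M'$ with $C\|v-u\|_2<1$.

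(b) If $v_k\in M'$ and $v_k\to u$ in $L_2$, then $p(\cdot,v_k)\to p(\cdot,u)$ uniformly.

(c) If $u\in M$ and $y$ is regulated, then $u+\lambda y\in M'$ for small $\lambda>0$, and
$$\phi(u+\lambda y)-\phi(u)=\lambda\langle h(u),y\rangle+o(\lambda).$$

**Proof:** (a) Let $L>0$ be a Lipschitz constant of $f$ in its first two arguments, valid for states of norm at most $\|x(\cdot,u)\|_\infty+1$, control values of norm at most $2w$, and $t\in[0,T]$. Put $\xi=x(\cdot,v)-x(\cdot,u)$ and $C=L\sqrt T\,e^{LT}$. Up to the first time at which $\|\xi(t)\|=1$, the Gronwall and Cauchy-Schwarz inequalities give $\|\xi(t)\|\le C\|v-u\|_2<1$. Hence there is no such time.

(b) Let $B_k(t)$ and $B(t)$ denote $f_x$ along the trajectories of $v_k$ and $u$. By (a), for large $k$ the $B_k$ are uniformly bounded, and they converge to $B$ in measure, hence in $L_1$. The difference $q_k=p(\cdot,v_k)-p(\cdot,u)$ satisfies

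$$\dot q_k=-B_k^{\mathsf T}q_k-(B_k-B)^{\mathsf T}p(\cdot,u),\qquad q_k(T)\to0.$$

By Gronwall's inequality, $q_k\to0$ uniformly.

(c) Since $y$ is bounded, $v=u+\lambda y$ lies in $M'$ for small $\lambda$, and $\|\xi\|_\infty=O(\lambda)$ by (a). The derivatives of $f$ are uniformly continuous on compact sets, so

$$\dot\xi=f_x\xi+\lambda f_uy+o(\lambda),$$

uniformly for almost all $t$. With $p=p(\cdot,u)$, (4.2) then gives $\frac{d}{dt}(p^{\mathsf T}\xi)=\lambda\,h(u)(t)^{\mathsf T}y(t)+o(\lambda)$. Integrating from $\xi(0)=0$, we obtain

$$\phi(v)-\phi(u)=p(T)^{\mathsf T}\xi(T)+o(\lambda)=\lambda\langle h(u),y\rangle+o(\lambda).\quad\square$$

## Conclusion:

The convergence of the Klessig-Polak model rests on inequality (2.7). Once the remaining errors and thresholds are added to the cost, a refinement makes progress just as an accepted step does. The same inequality allows any positive summable thresholds. It also gives, under the hypotheses of lemma (2.5), the bound

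$$\sum_k\max\{d_k,\varepsilon_{j_k}\}\le V_0-c(\hat z),$$

so that at most $(V_0-c(\hat z))/\delta$ trials in the entire run can offer a decrease of $\delta$ or more.
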